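\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Extended states and eigenvalue laws in winner-take-all stochastic neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\it The winner-take-all dynamics of $\lfloor\alpha n\rfloor$ charge units on $n$ neurons generates a scale-free random graph, whose top eigenvalues were studied by Schreiber (2008). We study the rest of its spectrum, for every fixed $\alpha>0$. We prove that the limiting tree of the network has absolutely continuous spectrum on the whole real line, unless its root is isolated. Outside a bounded interval it has no singular spectrum at all, and all but $o(n)$ of the corresponding eigenvectors of the finite network have vanishing largest entry. Thus typical large eigenvalues are not localised at hubs. The density of states is asymptotic to $2\alpha|E|^{-3}$. Finally, the $k$-th eigenvalue of the untruncated network, with self-transfers recorded as loops, is asymptotic to an explicit multiple of $\alpha n/k^3$ for $1\ll k\ll n^{1/5}$, and to $\sqrt{\alpha n/k}$ for $n^{1/5}\ll k\ll n$.}

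\paragraph{Keywords:} scale-free random graphs, winner-take-all dynamics, absolutely continuous spectrum, delocalisation.

\paragraph{MSC:} 60B20; 05C80; 82B44

\section{Introduction and motivations}
Functional brain networks have been reported to have power law degree distributions, see Egu\'iluz et al. (2005). Piekniewski \& Schreiber (2008) proposed an explanation based on the flow of charge in a recurrent neural network. They argued that the flow is approximated by a {\it winner-take-all} (WTA) dynamics, whose charge-flow graph is scale-free with exponent $2$. Schreiber (2008) began the spectral study of this graph by relating its largest eigenvalues to a trace class operator. Those eigenvalues depend on fine details of the dynamics. In search of the typical structure of the network he therefore deleted the best connected vertices. The $k$-th limiting eigenvalue of the remaining graph decays like $k^{-2}$, which he read as a trace of the degree distribution.

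Both of these results concern a bounded number of eigenvalues, and both are determined by the {\it mean} adjacency matrix. They do not say what the rest of the spectrum looks like, which power law the untruncated network obeys, or where its eigenvectors live.

For scale-free graphs there is a standard answer to such questions. A hub of degree $d$ behaves like a star and produces eigenvalues $\pm\sqrt d$ with localised eigenvectors. Mihail \& Papadimitriou (2002) and Chung, Lu \& Vu (2003) proved the square root law for the top eigenvalues of suitable graphs with given expected degrees. Localisation at hubs was observed by Farkas et al. (2001). Buc-d'Alch\'e \& Knowles (2026) proved semilocalisation near the spectral edge for inhomogeneous graphs whose degrees have bounded mean and variance.

We show that the WTA network behaves differently. Its limit has extended states at almost every energy, and {\it only} extended states at high energies. Two features of the dynamics are responsible. First, a positive fraction of the neighbours of a hub are hubs of comparable degree. Second, charge which enters a set of typical vertices must leave it again, so that the only finite branches of the limiting tree are paths. We also find the power laws for the eigenvalues. The exponent is $3$ up to rank $n^{1/5}$ and $1/2$ beyond it. In the second range the star prediction is too large by a factor of exactly $\sqrt2$.

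Extended states on trees were first established by Klein (1998). For random trees, Keller (2012) and Bordenave (2015) treated small perturbations of deterministic trees. The closest work is that of Arras \& Bordenave (2023) on Galton--Watson trees whose offspring law has small relative variance. They obtain absolutely continuous spectrum in a bounded window of energies, and pure absolute continuity on an interval for a class of trees without leaves. The recent preprint arXiv:2612.26946 also concerns single-type Galton--Watson trees. Our tree lies outside these settings: it has leaves, infinite mean degree and strongly dependent neighbouring degrees, and we make no assumption on $\alpha$.

Several of our tools have precedents. The passage to the local limit follows Bordenave \& Lelarge (2010). The idea that resonances force delocalisation is due to Aizenman \& Warzel (2013). Our use of harmonic measure is in the spirit of the value distribution theory of Breimesser \& Pearson (2000). The hyperbolic weight $\gamma$ below comes from Froese, Hasler \& Spitzer (2007), and our limit equation is a non-compact version of those studied by Ajanki, Erd\H os \& Kr\"uger (2019). The main new steps are Lemmas \ref{SMALL} and \ref{TAIL}, which control resonances although the model has no continuous random potential to average over.

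\section{The model and main results}
Fix $\alpha>0$ and put $m=\lfloor\alpha n\rfloor$. Each of $m$ charge units starts at a uniform vertex of $\{1,\ldots,n\}$ and evolves independently as follows.
\begin{description}
\item[(WTA)] A unit at $i$ chooses $j$ uniformly from $\{1,\ldots,i\}$. It moves to $j$ if $j<i$, and stops for good if $j=i$.
\end{description}
This is the dynamics of Schreiber (2008), with the units labelled and the idle updates omitted. For $i>j$ let $A_{ij}=A_{ji}$ be the number of moves from $i$ to $j$, and let $A_{ii}$ be the number of units stopping at $i$. The multigraph with adjacency matrix $A$ is the {\it charge-flow network}. We write $\lambda_1\geq\ldots\geq\lambda_n$ for the eigenvalues of $A$, and $\psi_1,\ldots,\psi_n$ for any corresponding real orthonormal eigenbasis.

About $\alpha n/i$ units visit vertex $i$, and we call this number its {\it load}. Consider the following random tree $T$, in which every vertex has a load $\ell\geq\alpha$ and a type $\tau\in\{0,+,-\}$. Each occurrence of $U$ stands for a fresh uniform variable on $(0,1)$.
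\begin{itemize}
\item The root $o$ has type $0$ and load $\alpha/U$.
\item A vertex of load $\ell$ carries $\Po(\ell)$ {\it new units}. Each of them gives it a child of type $+$ and load $\ell/U$, and a child of type $-$ and load $\ell U$. The latter is discarded if its load is below $\alpha$.
\item A vertex of type $\pm$ has in addition an {\it inherited} child of its own type, generated, and possibly discarded, by the same rule.
\end{itemize}
Children of type $+$ are the places a unit goes to, and children of type $-$ are the places it comes from. The tree is infinite unless the root is isolated.

\begin{lemma}\label{LOCAL}
The charge-flow network rooted at a uniform vertex converges locally in law to $(T,o)$. The adjacency operator of $T$ is a.s. essentially self-adjoint. If $\mu_o$ denotes its spectral measure at the root, then $n^{-1}\sum_k\delta_{\lambda_k}$ converges weakly in probability to $\nu:=\EE\mu_o$.
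\end{lemma}

Since $T$ is bipartite, $\mu_o$ and $\nu$ are symmetric. Our first result is that extended states occur throughout the real line.

\begin{theorem}\label{AC}
Let $\alpha>0$. Almost surely on the event that $o$ is not isolated, the absolutely continuous part of $\mu_o$ has a density which is positive Lebesgue almost everywhere on $\mathbb R$.
\end{theorem}

Singular spectrum occurs as well. With positive probability the root is the free end of one of two pendant paths with $j$ vertices, attached to a common vertex. Antisymmetric vectors on the two paths give the eigenvalues $2\cos(\pi l/(j+1))$, $1\leq l\leq j$. Hence the atoms of $\nu$ are dense in $[-2,2]$. For sparse Erd\H os--R\'enyi graphs the atoms are dense in all of $\mathbb R$, see Salez (2020). Here all singular spectrum is confined to a bounded interval.

\begin{theorem}\label{PURE}
For every $\alpha>0$ there is $E_0<\infty$ with the following properties.
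\begin{enumerate}
\item Almost surely, the spectral measures of $T$ at all its vertices are purely absolutely continuous on $\{|E|\geq E_0\}$.
\item On this set $\nu$ has a bounded density $\rho$, and $\displaystyle\lim_{|E|\to\infty}|E|^3\rho(E)=2\alpha$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{VEC}
As $n\to\infty$,
$$\frac1n\sum_{k:\,|\lambda_k|\geq E_0}\ \sum_{i=1}^n\psi_k(i)^4\to0\quad\mbox{in probability}.$$
\end{corollary}

The number of eigenvalues with $|\lambda_k|\geq E_0$ is of order $n$, and the corollary shows that all but $o(n)$ of them have $\|\psi_k\|_\infty=o(1)$. Our last result describes the large eigenvalues of the finite network.

\begin{theorem}\label{LAW}
Let $\alpha>0$ and let $k=k(n)\to\infty$ with $k/n\to0$. The following limits hold in probability.
\begin{enumerate}
\item If $k/n^{1/5}\to0$ then, with ${\rm B}$ denoting Euler's beta function,
$$\frac{k^3\lambda_k}{\alpha n}\to\kappa:=\frac{{\rm B}(1/6,1/2)^3}{2\pi^3}.$$
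\item If $k/n^{1/5}\to\infty$ then $\lambda_k/\sqrt{\alpha n/k}\to1$ and $\lambda_{n+1-k}/\sqrt{\alpha n/k}\to-1$.
\end{enumerate}
\end{theorem}

Vertex $k$ has expected degree $d_k\sim2\alpha n/k$, so the second law reads $\lambda_k\sim\sqrt{d_k/2}$. The measure $\nu$ is unchanged by any modification of the edges incident to $o(n)$ vertices, since this is a perturbation of rank $o(n)$. In particular it does not depend on how self-transfers are treated, and so it has the robustness which Schreiber sought by truncation.

We note the limits of these results. Our proof gives no explicit value of $E_0$, and we do not know whether there is singular spectrum in $2<|E|<E_0$. Corollary \ref{VEC} comes with no rate. Theorem \ref{LAW} leaves out the window $k\asymp n^{1/5}$.

\section{Proofs}

\subsection{Proof of Theorem \ref{AC}}
Let $\HH$ be the open upper half-plane, $z\in\HH$ and $\eta=\im z$. For $x\in T$ let $g_x(z)$ be the diagonal resolvent entry at $x$ of the subtree formed by $x$ and its descendants. The standard recursion, see Section 2.1 in Salez (2020), is
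$$g_x=-1/X_x,\qquad X_x:=z+\sum_c g_c,$$
where $c$ runs over the children of $x$. With $Y_x=\im X_x$ and $y_x=\im g_x$ we have
\begin{equation}\label{IM}
Y_x=\eta+\sum_c y_c,\qquad y_x=|g_x|^2Y_x,\qquad |g_x|\leq1/Y_x\leq1/\eta.
\end{equation}
We write $\PP^\tau_\ell$ and $\EE^\tau_\ell$ for the tree grown from a vertex of type $\tau$ and load $\ell$, and we omit the subscript of that vertex. By Lemma \ref{LOCAL} these trees are a.s. essentially self-adjoint for almost every $\ell$. They are then so for every $\ell$, because the loads of the children have densities.

For a non-negative or integrable function $f$ of a subtree, the construction of $T$ gives
\begin{equation}\label{MEAN}
\EE^0_\ell\sum_c f(c)=\int_\alpha^\ell\EE^-_tf\,dt+\int_\ell^\infty\frac{\ell^2}{t^2}\,\EE^+_tf\,dt .
\end{equation}
The mean contribution of an inherited child is $1/\ell$ times one of these two terms. We put
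$$S(\ell,t):=1\wedge(\ell/t)^2,\qquad \sigma(\ell):=\EE^0_\ell X,\qquad \Lambda=\Lambda(\ell):=|z|+\sqrt\ell,$$
and measure the regularity of the resolvent by
$$Q(z):=\max\Big\{\sup_{\ell\geq\alpha,\,\tau}\Lambda\,(\EE^\tau_\ell|g|^2)^{1/2},\ \sup_{\ell\geq\alpha\vee|z|^2}\frac{\sqrt\ell}{\im\sigma(\ell)}\Big\}.$$
Positive constants $c,C$ may depend on $\alpha$ and may change from line to line. We shall use two Chernoff bounds. If $\Sigma$ has mean $\mu$ and is the sum of a non-negative constant and a compound Poisson variable with jumps in $[0,2]$, then
\begin{equation}\label{CHER}
\PP(\Sigma\leq\mu/2)\leq e^{-\mu/16},\qquad\PP(\Sigma\geq x)\leq e^{\mu-x/2}.
\end{equation}

\begin{lemma}\label{START}
The function $Q$ is finite on $\HH$ and continuous on each semicircle $\{z\in\HH:|z|=Z\}$. Moreover, $\sup_{\eta\geq1}Q(i\eta)<\infty$.
\end{lemma}

At large loads the recursion becomes deterministic. For $\zeta\in\overline\HH$, call a continuous function $s:[0,\infty)\to\overline\HH$ a {\it profile with parameter $\zeta$} if $|s(t)|\geq c(|\zeta|+\sqrt t)$ for some $c>0$, and
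\begin{equation}\label{PROF}
s(t)=\zeta-\int_0^\infty S(t,u)\frac{du}{s(u)},\qquad t>0.
\end{equation}

\begin{lemma}\label{PROFILE}
There is an absolute constant $c_0>0$ such that every profile satisfies, for $t>0$,
$$\im s(t)>0,\qquad|s(t)-\zeta|\leq4\sqrt t,\qquad|s(t)|\geq(|\zeta|+\sqrt t)/46,$$
and $\im s(t)\geq c_0\sqrt t$ whenever $t\geq|\zeta|^2$. There is at most one profile with parameter $1$.
\end{lemma}

\begin{lemma}\label{SCALE}
Suppose that $\sup_jQ(z_j)<\infty$, $L_j\to\infty$ and $z_j/\sqrt{L_j}\to\zeta$. Then there are a subsequence and a profile $s$ with parameter $\zeta$ with the following property. Whenever $\ell_j\geq\alpha$ and $\ell_j/L_j\to t\in[0,\infty)$, we have for each $\tau$
$$\EE^\tau_{\ell_j}\big|X(z_j)/\sqrt{L_j}-s(t)\big|^2\to0.$$
If $|\zeta|+t>0$, then also $\sqrt{L_j}\,\EE^\tau_{\ell_j}g(z_j)\to-1/s(t)$.
\end{lemma}

The next estimate holds uniformly up to the real axis and needs no bound on $Q$.

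\begin{lemma}\label{SMALL}
For all $z\in\HH$, $r>0$ and $L\geq\alpha\vee2$,
$$\int_L^{2L}\min_\pm\PP^\pm_t(|X|<r)\,dt\leq1+32r^2+128\log L.$$
\end{lemma}

Theorem \ref{AC} will come from comparing the last two lemmas. If the boundary values of $X$ were real, they would be approximately Cauchy distributed on the scale $\sqrt L$. The event $|X|<\delta\sqrt L$ would then have probability of order $\delta$, whereas Lemma \ref{SMALL} allows only order $\delta^2$.

\paragraph{Proof of Lemma \ref{START}}
Let $z=i\eta$ with $\eta\geq1$. Spectral measures of trees are symmetric, so $g=iy$ with $y=1/Y\leq1$. Put $v(\ell)=\EE^0_\ell Y\geq\eta$. An inherited child increases $Y$ by at most $1$. Thus Jensen's inequality and (\ref{CHER}) give
$$\EE^\tau_\ell y\geq\frac1{2v(\ell)},\qquad\EE^\tau_\ell y^2\leq\frac4{v(\ell)^2}+e^{-v(\ell)/16}\leq\frac C{v(\ell)^2}.$$
By (\ref{MEAN}), $v(\ell)$ is within constant factors of $\eta+\int_\alpha^\infty S(\ell,t)v(t)^{-1}dt$. This expression increases with $\ell$, by a factor of at most $4$ when $\ell$ is doubled. Hence $v(t)\leq Cv(\ell)$ on $[\ell,2\ell]$, and restricting the integral to this interval gives $v(\ell)\geq c\ell/v(\ell)$. So $v(\ell)\geq c\Lambda$ for all $\ell\geq\alpha$, and $Q(i\eta)\leq C$.

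If $z$ and $z'$ are at hyperbolic distance $d$, the Schwarz--Pick lemma shows that $Y(z')/Y(z)$ and $|g(z')|/|g(z)|$ lie in $[e^{-d},e^d]$. Comparison with the point $i$ shows that $Q$ is finite. If $|z'|=|z|$ we get $Q(z')\leq e^dQ(z)$, which gives continuity. $\Box$

\paragraph{Proof of Lemma \ref{PROFILE}}
The function $v=\im s$ satisfies
$$v(t)=\im\zeta+\int_0^\infty S(t,u)\frac{v(u)}{|s(u)|^2}\,du.$$
It is therefore non-decreasing, and either positive on $(0,\infty)$ or identically zero. In the second case $s$ is real and of constant sign on $(0,\infty)$. By (\ref{PROF}), $s-\zeta$ then has the opposite sign. So $|s|\leq|\zeta|$, which contradicts the growth of $s$. Hence $v>0$, and monotonicity yields
\begin{equation}\label{L2}
t^2\int_t^\infty\frac{du}{u^2|s(u)|^2}\leq1.
\end{equation}
Since $s'(t)=-2t\int_t^\infty u^{-2}s(u)^{-1}du$, the Cauchy--Schwarz inequality gives $|s'(t)|\leq2/\sqrt t$. As $s(0)=\zeta$, we obtain $|s(t)-\zeta|\leq4\sqrt t$. Put $a=|s(t)|/\sqrt t$ and restrict (\ref{L2}) to $[t,2t]$. We get $4\geq\int_0^1(a+2x)^{-2}dx=1/(a(a+2))$, so $a\geq1/9$. Thus $|\zeta|+\sqrt t\leq|s(t)|+5\sqrt t\leq46|s(t)|$.

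By these bounds, the Arzel\`a--Ascoli theorem and dominated convergence, the profiles with $|\zeta|\leq1$ form a compact set for locally uniform convergence. On this set $\im s(1)\geq c_0>0$. The bound for general $t\geq|\zeta|^2$ follows because $u\mapsto s(tu)/\sqrt t$ is a profile with parameter $\zeta/\sqrt t$.

Let $s_1,s_2$ be profiles with parameter $1$. Put $h_j=-1/s_j$, $f=h_1-h_2$ and $w=(\im h_1\im h_2)^{1/2}$. Regard $S$ as an integral operator; it is symmetric with respect to $t^{-2}dt$. We have $f=h_1h_2\,Sf$. Also $\im h_j=|h_j|^2S\im h_j$, so $|h_1h_2|\,Sw\leq w$ by Cauchy--Schwarz. Therefore
$$\int|f|\,Sw\,\frac{dt}{t^2}\leq\int w\,|Sf|\,\frac{dt}{t^2}\leq\int w\,S|f|\,\frac{dt}{t^2}=\int|f|\,Sw\,\frac{dt}{t^2}.$$
The integrals are finite, since $w$ and $|f|$ are at most $C(t^{1/2}\wedge t^{-1/2})$. Thus $|Sf|=S|f|$, so $f$ has constant argument. If $f\not\equiv0$, then $h_1h_2=f/Sf\in[0,\infty)$. This is impossible for $h_1,h_2\in\HH$. $\Box$

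\paragraph{Proof of Lemma \ref{SCALE}}
Here constants may depend on the bound for $Q$. By (\ref{MEAN}), $\sigma$ is absolutely continuous with $|\sigma'(\ell)|\leq C/\sqrt\ell$, and $|\sigma(\alpha)-z|\leq C$. Using (\ref{MEAN}) again, together with the variance formula for compound Poisson sums, we obtain
\begin{equation}\label{VAR}
\EE^\tau_\ell|X-\sigma(\ell)|^2\leq C\,\EE^0_\ell\sum_c|g_c|^2\leq C\log(2+\ell),\qquad\EE^\tau_\ell|X|^2\leq C\Lambda^2.
\end{equation}
The functions $t\mapsto\sigma(\alpha\vee L_jt)/\sqrt{L_j}$, taken at $z_j$, are equicontinuous and tend to $\zeta$ at $t=0$. Let $s$ be a locally uniform subsequential limit. The first convergence follows from (\ref{VAR}). Fatou's lemma and the definition of $Q$ give $|s(t)|\geq c(|\zeta|+\sqrt t)$. If $|\zeta|+t>0$, the variables $\sqrt{L_j}\,g$ are bounded in $L^2$, so their means converge too. These means are bounded by $C/\sqrt t$ at load $L_jt$. We may therefore pass to the limit in (\ref{MEAN}) with $f=g$, which gives (\ref{PROF}). $\Box$

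\paragraph{Proof of Lemma \ref{SMALL}}
Suppose that the integral, call it $\Pi$, exceeds the stated bound. Say that $\theta>0$ is {\it admissible} if $\PP^0_t(Y<\theta)\leq1/L$ for all $t\in[L,2L]$. The same inequality then holds for types $\pm$, since an inherited child only increases $Y$. By (\ref{IM}), $\eta$ is admissible.

Let $\theta$ be admissible and $\ell\in[L,2L]$. Call a child good if its load is in $[L,2L]$, $|X_c|<r$ and $Y_c\geq\theta$. A good child has $y_c\geq\theta/r^2$. By (\ref{MEAN}), the mean number of good children under $\PP^0_\ell$ is at least $(\Pi-1)/4$. The number of new units giving a good child is therefore Poisson with mean at least $(\Pi-1)/8\geq4r^2+16\log L$. By (\ref{CHER}) it exceeds $2r^2$ with probability at least $1-1/L$, and in that case $Y\geq2\theta$. So $2\theta$ is admissible. Iterating, we get $\PP^0_\ell(Y<\infty)\leq1/L$, which is absurd. $\Box$

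\paragraph{Completing the proof of Theorem \ref{AC}}
A holomorphic map from $\HH$ to $\HH$ has finite non-zero boundary values almost everywhere. By Fubini's theorem almost every $E$ is {\it regular}, meaning that a.s. all $g_x$, $x\in T$, have such a value at $E+i0$. The same then holds under $\PP^\tau_t$ for almost every $t$. At a regular energy Lemma \ref{SMALL} remains true, by Fatou's lemma. Also, by (\ref{IM}), if $y_x>0$ then $y>0$ at every ancestor of $x$.

Let $\mathcal R$ be the set of regular $E$ such that $\PP^-_t(y(E+i0)>0)=0$ for almost every $t$. Suppose that $E$ is regular and $E\notin\mathcal R$. Then $p:=\int_\alpha^L\PP^-_t(y>0)\,dt>0$ for some $L$. At a vertex of load above $L$, some new unit gives a child with $y>0$ with probability at least $1-e^{-p}$. A non-isolated root has a child of type $+$. The successive inherited descendants of this child have loads tending to infinity, and given these loads the trials along them are independent. Hence $y_o(E+i0)>0$ a.s. when $o$ is not isolated. The absolutely continuous part of $\mu_o$ has density $y_o(E+i0)/\pi$. By Fubini's theorem it remains to prove that $\mathcal R$ is a null set.

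Suppose it is not. For $E\in\mathcal R$ we also have $y=0$ a.s. under $\PP^+_t$ for almost every $t$, since vertices of type $-$ have children of type $+$. So $X(E+i0)$ is a.s. real under $\PP^0_t$. Let $\omega_w$ be the harmonic measure on $\mathbb R$ seen from $w\in\HH$. Given $\epsilon>0$, the Lebesgue density theorem provides $z_0\in\HH$ with $\omega_{z_0}(\mathcal R)>1-\epsilon$.

The function $u_r(w):=\omega_w([-r,r])$ is harmonic with values in $[0,1]$. It is at most $1/2$ for $|w|\geq r$, and it tends to $0$ at real points outside $[-r,r]$. The bounded harmonic function $u_r\circ X$ is the Poisson integral of its boundary values. Hence, for almost every $t$,
\begin{equation}\label{LOEW}
\EE^0_t\,u_r(X(z_0))\leq\epsilon+\int_{\mathcal R}\PP^0_t(|X(E+i0)|\leq r)\,\omega_{z_0}(dE).
\end{equation}
Passing from type $0$ to type $\pm$ adds to $X$ the term $g'$ of the inherited child, if there is one. The same representation gives
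$$\omega_{z_0}\{E:|g'(E+i0)|>r\}\leq2\big(1-u_r(g'(z_0))\big).$$
This tends to $0$ uniformly as $r\to\infty$, because $|g'(z_0)|\leq1/\im z_0$. At the cost of an error $o(1)$ we may therefore replace the integrand in (\ref{LOEW}) by $\min_\pm\PP^\pm_t(|X(E+i0)|<3r)$.

Take $r=\delta\sqrt L$ with $\delta\in(0,1)$, average over $t\in[L,2L]$ and let $L\to\infty$. By Lemma \ref{SMALL} the right side of (\ref{LOEW}) is at most $\epsilon+288\delta^2+o(1)$. By Lemmas \ref{START} and \ref{SCALE}, with $z_j=z_0$, the left side converges along a subsequence to $\int_1^2u_\delta(s(t))\,dt$, where $s$ is a profile with parameter $0$. On $[1,2]$ we have $|s|\leq6$ and $\im s\geq c_0$, so $u_\delta(s)\geq2c_0\delta/(49\pi)$. We conclude that
$$\frac{2c_0}{49\pi}\,\delta\leq\epsilon+288\delta^2\qquad\mbox{for all }\epsilon>0,\ \delta\in(0,1).$$
This fails for $\epsilon=\delta^2$ and small $\delta$. $\Box$

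\subsection{Proof of Theorem \ref{PURE}}
We need a bound on $Q$ up to the real axis. Lemmas \ref{PROFILE} and \ref{SCALE} turn any bound on $Q$ into an absolute bound on the typical size of $\Lambda|g|$. The next lemma shows that at high energies the atypical values are negligible.

\begin{lemma}\label{TAIL}
For every $Q_1\geq1$ there are $c,C,Z_0>0$ such that, if $Q(z)\leq Q_1$ and $|z|\geq Z_0$, then
$$\EE^\tau_\ell\big[|g|^2;\,|g|>C/\Lambda\big]\leq e^{-c\Lambda}\qquad\mbox{for all }\ell\geq\alpha\mbox{ and all }\tau.$$
\end{lemma}

\begin{corollary}\label{UNIF}
There are $Q_1,Z_1<\infty$ such that $Q(z)\leq Q_1$ for all $z\in\HH$ with $|z|\geq Z_1$.
\end{corollary}

\paragraph{Proof of Lemma \ref{TAIL}}
Constants may depend on $Q_1$ and $\alpha$, and $Z:=|z|$ is assumed large. Put $\delta=1/(100Q_1)$. Call a vertex {\it light} if $\ell<\delta Z^2$, and {\it heavy} otherwise. Light vertices have $\Lambda\leq2Z$, and heavy ones have $\Lambda\leq C\sqrt\ell$.

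\medskip\noindent{\it Step 1: an unlikely event.}
There is $b>0$ such that $\im\sigma(\ell)\geq4b\Lambda$ for all heavy loads. For $\ell\geq Z^2$ this follows from the definition of $Q$. If it failed for $\delta Z^2\leq\ell\leq Z^2$, Lemma \ref{SCALE} with $L_j=|z_j|^2$ would produce a profile with $\im s(t)=0$ at some $t\geq\delta$, contrary to Lemma \ref{PROFILE}. Define
$$\mathcal B:=\{Y<b\Lambda\}\ \mbox{ at a heavy vertex},\qquad\mathcal B:=\Big\{\sum_c(|g_c|\wedge1)>Z/4\Big\}\ \mbox{ at a light vertex}.$$
Leave aside the inherited child. In the heavy case $\eta+\sum_c(y_c\wedge1)$ has mean at least $4b\Lambda-\EE^0_\ell\sum_c|g_c|^2\geq2b\Lambda$, by (\ref{VAR}). In the light case $\sum_c(|g_c|\wedge1)$ has mean at most $2\ell Q_1/Z\leq Z/50$. The inherited child adds a number in $[0,1]$ to either sum. So in both cases (\ref{CHER}) gives
\begin{equation}\label{BAD}
\PP^\tau_\ell(\mathcal B)\leq e^{-c\Lambda}.
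\end{equation}

\medskip\noindent{\it Step 2: a negative moment.}
We claim that a child $x_1$ of type $+$ of a vertex of load $\ell$ satisfies
\begin{equation}\label{NEG}
\EE\,y_{x_1}^{-1/8}\leq\exp(\Lambda(\ell)^{1/3}).
\end{equation}
Here we use that a charge unit never stops in $T$. Let $x_{j+1}$ be the inherited child of $x_j$, and let $t_j$ be the load of $x_j$. The vector $(t_1,\ldots,t_j)$ has density $(\ell/t_j)\prod_{i\leq j}t_i^{-1}$ on $\ell<t_1<\ldots<t_j$. Write $X_{x_j}=\xi_j+g_{x_{j+1}}$. Given the loads, the $\xi_j$ are independent, and $\xi_j$ is distributed as $X$ under $\PP^0_{t_j}$.

The function $\gamma(w)=(1+|w|^2)/\im w$ is invariant under $w\mapsto-1/w$. With $V_j=2(1+|\xi_j|^2)$ we therefore have
$$\gamma(g_{x_j})\leq V_j\,\frac{1+|g_{x_{j+1}}|^2}{\im\xi_j+y_{x_{j+1}}}\leq V_j\,\gamma(g_{x_{j+1}}).$$
The first index $J$ with $\im\xi_J\geq1$ is a.s. finite by (\ref{BAD}), and
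$$1/y_{x_1}\leq V_1\cdots V_J\,(1+|g_{x_{J+1}}|^2).$$
By (\ref{VAR}) and Cauchy--Schwarz,
$$a(t):=\EE[V_j^{1/8};\,\im\xi_j<1\mid t_j=t]\leq C\Lambda(t)^{1/4}\,\PP^0_t(Y<1)^{1/2}.$$
Using (\ref{BAD}) at heavy loads we get $\int_\alpha^\infty a(t)\,dt/t\leq CZ^{1/4}\log Z$. Now sum over the values of $J$ and integrate over the ordered loads. The last factor has bounded conditional mean, since $Q(z)\leq Q_1$. Thus
$$\EE\,y_{x_1}^{-1/8}\leq C\exp\Big(\int_\alpha^\infty a(t)\frac{dt}t\Big)\int_\ell^\infty\Lambda(t)^{1/4}\frac{\ell\,dt}{t^2}\leq C\Lambda(\ell)^{1/4}\exp(CZ^{1/4}\log Z),$$
which proves (\ref{NEG}).

Let $\mathcal D$ be the event that a vertex carries at least $32$ new units. On $\mathcal D$, the variable $Y^{-4}$ is at most the product of $y_c^{-1/8}$ over $32$ independent children of type $+$. So $\EE^\tau_\ell[Y^{-4};\mathcal D]\leq\exp(32\Lambda^{1/3})$. By (\ref{BAD}) and Cauchy--Schwarz,
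\begin{equation}\label{BD}
\EE^\tau_\ell[Y^{-2};\,\mathcal B\cap\mathcal D]\leq e^{-c\Lambda}.
\end{equation}

\medskip\noindent{\it Step 3: resonances die out.}
Call $x$ {\it resonant} if $|g_x|>1$. Put
$$R_x:=Y_x^{-2}\,{\bf 1}\{|g_x|>1\},\qquad\Phi:=\sup_{\ell,\tau}\EE^\tau_\ell R\leq\eta^{-2}.$$
At a resonant vertex $Y_x<1$ and $R_x\geq|g_x|^2>1$.

Suppose that $x$ is resonant and that $\mathcal B\cap\mathcal D$ fails. If $x$ is heavy then $\mathcal B$ holds, so $\mathcal D$ fails and the number $N$ of children is at most $63$. If $x$ is light, then either $\mathcal B$ fails or $N\leq63$. In every case $\sum_c(|g_c|\wedge1)\leq Z/4$. Since $|z+\sum_cg_c|<1$, the sum of $|g_c|$ over the resonant children is at least $Z/2$. Applying Cauchy--Schwarz twice we obtain
$$\frac{Z^2}4\leq\Big(\sum_c|g_c|^2Y_c\Big)\Big(\sum_{c\ {\rm resonant}}Y_c^{-1}\Big)\leq Y_x\Big(N\sum_cR_c\Big)^{1/2}.$$
Thus $R_x\leq16Z^{-4}N\sum_cR_c$. Condition on the number, types and loads of the children, and use (\ref{BD}). This gives
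$$\EE^\tau_\ell R\leq e^{-c\Lambda}+16Z^{-4}\Phi\cdot\begin{cases}(2\ell+2)^2&\mbox{at light loads},\\ 63^2\,\PP^\tau_\ell(\mathcal D^c)&\mbox{at heavy loads}.\end{cases}$$
By the choice of $\delta$, the coefficient of $\Phi$ is at most $1/2$ in both cases. As $\Phi$ is finite, $\Phi\leq2e^{-cZ}$. At heavy loads $\PP^\tau_\ell(\mathcal D^c)\leq e^{-\ell/2}$. It follows that $\EE^\tau_\ell R\leq e^{-c\Lambda}$ at all loads.

\medskip\noindent{\it Step 4: conclusion.}
Outside $\mathcal B$, a heavy vertex has $|g|\leq1/(b\Lambda)$. Outside $\mathcal B$, a light vertex with no resonant child has $|X|\geq3Z/4$. A resonant child occurs with probability at most $(2\ell+1)\Phi$. Hence $\PP^\tau_\ell(|g|>C/\Lambda)\leq e^{-c\Lambda}$ in both cases. The lemma follows because $|g|^2\leq1+R$. $\Box$

\paragraph{Proof of Corollary \ref{UNIF}}
Choose $Q_1$ strictly larger than $46$, $1/c_0$ and $\sup_{\eta\geq1}Q(i\eta)$. If the assertion fails, continuity on semicircles gives points $z_j$ with $|z_j|\to\infty$ and $Q(z_j)=Q_1$. Passing to a subsequence, we find loads $\ell_j$ and a type $\tau$ such that, with $\Lambda_j=|z_j|+\sqrt{\ell_j}$, either
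$$\Lambda_j^2\,\EE^\tau_{\ell_j}|g|^2\to Q_1^2,\qquad\mbox{or}\qquad\ell_j\geq|z_j|^2\ \mbox{ and }\ \im\sigma(\ell_j)/\sqrt{\ell_j}\to1/Q_1.$$
We may assume that $z_j/\Lambda_j\to\zeta$ and $\ell_j/\Lambda_j^2\to t$, so that $|\zeta|+\sqrt t=1$. Apply Lemma \ref{SCALE} with $L_j=\Lambda_j^2$. By Lemma \ref{TAIL} the variables $\Lambda_j^2|g|^2$ are uniformly integrable. In the first case the limit therefore equals $|s(t)|^{-2}\leq46^2$. In the second case $t\geq|\zeta|^2$, and the limit equals $\im s(t)/\sqrt t\geq c_0$. Both contradict the choice of $Q_1$. $\Box$

\paragraph{Completing the proof of Theorem \ref{PURE}}
Take $E_0=Z_1+1$. By Corollary \ref{UNIF}, $\EE|g_o(z)|^2\leq Q_1^2/|z|^2$ for $|z|\geq Z_1$. By Fatou's lemma, almost surely
$$\liminf_{\eta\downarrow0}\int_{|E|>Z_1}y_o(E+i\eta)^2\,dE<\infty.$$
The measures $\pi^{-1}y_o(E+i\eta)\,dE$ converge weakly to $\mu_o$. By weak compactness, $\mu_o$ has a square integrable density on $\{|E|>Z_1\}$; this is the criterion of Klein (1998). Being a local limit, $T$ is unimodular. A property holding a.s. at its root thus holds a.s. at all vertices, see Lemma 2.3 in Aldous \& Lyons (2007). This proves the first assertion. The same bound shows that on $\{|E|>Z_1\}$ the measure $\nu$ has the bounded density $\rho(E):=\pi^{-1}\limsup_{\eta\downarrow0}\EE y_o(E+i\eta)$.

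Next we show that $E^3\rho(E)$ converges. Let $z=E+i\eta$ with $E\to+\infty$ and $0<\eta\leq E^{-2}$, and put $Z=|z|$. We have $\EE y_o=\alpha\int_\alpha^\infty\ell^{-2}\,\EE^0_\ell y\,d\ell$. Put $f(\ell)=\max_\tau\EE^\tau_\ell y\leq Q_1/Z$, and
$$I=\int_\alpha^\infty\ell^{-2}f(\ell)\,d\ell,\qquad I_\epsilon=\int_\alpha^{\epsilon Z^2}\ell^{-2}f(\ell)\,d\ell.$$
By (\ref{MEAN}), $\EE^\tau_\ell Y\leq\eta+C\ell^2I$. Since $y=|g|^2Y$ and $y\leq|g|$, Lemma \ref{TAIL} gives $f(\ell)\leq CZ^{-2}(\eta+\ell^2I)+e^{-cZ}$. Consequently
$$I_\epsilon\leq C\epsilon I+o(Z^{-3}),\qquad I-I_\epsilon\leq Q_1/(\epsilon Z^3).$$
One small value of $\epsilon$ shows that $I=O(Z^{-3})$. Then $Z^3I_\epsilon\leq C\epsilon+o(1)$ for every $\epsilon$. Let $s$ be the unique profile with parameter $1$. By Lemma \ref{SCALE} and dominated convergence,
$$Z^3\int_{\epsilon Z^2}^\infty\ell^{-2}\,\EE^0_\ell y\,d\ell\to\int_\epsilon^\infty t^{-2}\im(-1/s(t))\,dt.$$
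Letting $\epsilon\to0$, we see that $E^3\rho(E)$ has a finite limit $a$. By symmetry the same holds for $|E|^3\rho(E)$ as $E\to-\infty$.

To identify $a$ we work at $z=i\eta$ with $\eta\to\infty$. We have
$$(2a+o(1))\log\eta=\int\frac{\eta^2E^2}{E^2+\eta^2}\,\nu(dE)=\eta^2\,\EE[1-\eta y_o]=\alpha\int_\alpha^\infty\frac{h(\ell)}{\ell^2}\,d\ell,$$
where $h(\ell)=\EE^0_\ell[\eta^2(Y-\eta)/Y]$. Since $y_c\leq1/\eta$, we have $h(\ell)\leq(2\ell)\wedge\eta^2$. Suppose that $\ell\to\infty$ and $\ell/\eta^2\to0$. There are $(2+o_P(1))\ell$ children. A typical child has $N_c=O_P(\ell)$ children of its own, and $(1+N_c/\eta^2)^{-1}\leq\eta y_c\leq1$. So $\eta(Y-\eta)/(2\ell)\to1$ and $Y/\eta\to1$ in probability. Fatou's lemma and the upper bound give $h(\ell)\sim2\ell$. The right side of the display is therefore $(2\alpha+o(1))\log\eta^2$, and $a=2\alpha$. $\Box$

\paragraph{Proof of Corollary \ref{VEC}}
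Let $\mu^n_i=\sum_k\psi_k(i)^2\delta_{\lambda_k}$, and let $\Delta$ be the closed set $\{(E,E):|E|\geq E_0\}$. The quantity in the corollary is at most $n^{-1}\sum_i(\mu^n_i\otimes\mu^n_i)(\Delta)$. For uniform $i$ the measure $\mu^n_i$ converges in law to $\mu_o$, as shown in the proof of Lemma \ref{LOCAL}. The bounded map $\mu\mapsto(\mu\otimes\mu)(\Delta)$ is upper semicontinuous. Hence the upper limit of the expectations is at most $\EE(\mu_o\otimes\mu_o)(\Delta)$, which vanishes by Theorem \ref{PURE}. $\Box$

\subsection{Proof of Theorem \ref{LAW}}
A given sequence $i_1>\ldots>i_r$ is the complete trajectory of a unit with probability $(n\,i_1\cdots i_r)^{-1}$. Equivalently,
\begin{equation}\label{SET}
\begin{array}{c}\mbox{a unit visits the vertices $i$ independently with probabilities $1/(i+1)$,}\\ \mbox{conditioned on visiting at least one.}\end{array}
\end{equation}
The conditioning event has probability $n/(n+1)$. The matrix $A$ is a sum of $m$ independent copies of the adjacency matrix $P$ of one trajectory, including its final loop. From (\ref{SET}),
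$$\EE P=\frac{n+1}n\,M_n,\qquad(M_n)_{ij}=a_{i\vee j},\qquad a_i=\frac1{i(i+1)}.$$
(Schreiber's formula has $i^{-2}$ in place of $a_i$; we use the exact value.) Put $W=A-\EE A$. For a symmetric matrix $H$, let $H^{>r}$ retain only the entries with $i\vee j>r$, and let $\cN(H,x)$ count the eigenvalues exceeding $x$. We use Weyl's inequality $\cN(H+H',x+x')\leq\cN(H,x)+\cN(H',x')$.

\begin{lemma}\label{MEANSP}
If $x\downarrow0$ and $n^3x\to\infty$, then $\cN(M_n,x)\sim(\kappa/x)^{1/3}$.
\end{lemma}

\begin{lemma}\label{FOUR}
For $1\leq r\leq n$ we have $\EE\tr(W^{>r})^4\leq Cn^2/r$.
\end{lemma}

\begin{lemma}\label{BLOCK}
Fix $\delta\in(0,1)$, and let $k\to\infty$ with $q:=m/k\to\infty$. Let $H$ be the restriction of $W$ to the indices in $(\delta k,k/\delta]$, with its diagonal set to zero. Then $k^{-1}$ times the eigenvalue counting measure of $H/\sqrt q$ converges weakly in probability. The limit is a symmetric finite measure which depends only on $\delta$.
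\end{lemma}

\paragraph{Proof of Lemma \ref{MEANSP}}
The matrix $M_n$ is the covariance of Brownian motion at the times $a_i$. Its inverse thus has the quadratic form
$$\sum_{i<n}\frac{i(i+1)(i+2)}2\,(f_i-f_{i+1})^2+f_n^2/a_n,$$
and we count the eigenvalues of this form below $1/x$. Let $r=n\wedge\lceil1/x\rceil$. Delete the term with index $r$ and the terms with indices $\lfloor(1+\epsilon)^j\rfloor<r$. This changes the count by $O_\epsilon(\log(1/x))$ and splits the form into blocks.

The block $i>r$ is the inverse of a positive matrix of trace less than $x$, so it contributes nothing. Consider any other block, of length $h$ and starting at $i$. Up to a factor $1+O(\epsilon+1/i)$ it is $i^3/2$ times the Laplacian of a path, whose eigenvalues are $4\sin^2(\pi l/2h)$, $0\leq l<h$. Summing over the blocks, we find that the count is
$$\frac{1+O(\epsilon)}\pi\int_0^\pi r\wedge\big(2x\sin^2(\theta/2)\big)^{-1/3}\,d\theta+O_\epsilon(\log(1/x)).$$
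Now use $rx^{1/3}\to\infty$ and $\int_0^\pi\sin^{-2/3}(\theta/2)\,d\theta={\rm B}(1/6,1/2)$, and let $\epsilon\to0$. $\Box$

\paragraph{Proof of Lemma \ref{FOUR}}
Put $D=P^{>r}-\EE P^{>r}$. Expand the fourth power and use $\tr D_1D_2D_1D_2\leq\tr D_1^2D_2^2$ for independent copies of $D$. This gives
$$\EE\tr(W^{>r})^4\leq m\,\EE\tr D^4+3m^2\tr(\EE D^2)^2.$$
As quadratic forms, $0\leq\EE D^2\leq G:=\EE(P^{>r})^2$. We have $G_{ii}\leq C/(i\vee r)$. For $j<i$ the entry $G_{ij}$ vanishes unless $i>r$. Summing over the intermediate vertex gives $G_{ij}\leq2a_i\sum_{j\leq l<i}1/l\leq2i^{-2}(1+\log(i/j))$. Hence $\tr(\EE D^2)^2\leq\tr G^2\leq C/r$. Since $\|P^{>r}\|\leq2$, we also have $\EE\tr D^4\leq16\,\EE\tr(P^{>r})^4\leq64\tr G\leq Cn/r$. $\Box$

\paragraph{Proof of Lemma \ref{BLOCK}}
Expand $\EE\tr H^p$ over closed walks, and expand each expectation in joint cumulants. We obtain a sum over partitions $\pi$ of the $p$ steps into classes of size at least $2$. A unit visits $v$ given vertices of $(\delta k,k/\delta]$ with probability at most $2(\delta k)^{-v}$. So the cumulant of a class $b$ whose steps touch $v_b$ vertices is $O(mk^{-v_b})$. Walks of a given shape with $v$ vertices, together with a given $\pi$, therefore contribute
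$$O\big(q^{|\pi|-p/2}\,k^{\,v+|\pi|-1-\sum_bv_b}\big)$$
to $k^{-1}\EE\tr(H/\sqrt q)^p$. The incidence graph between vertices and classes is connected, with $v+|\pi|$ nodes and $\sum_bv_b$ edges. Hence the contribution tends to zero unless $\pi$ is a pairing and the incidence graph is a tree.

In that case the two steps of each pair use the same edge. Otherwise some vertex would be an endpoint of exactly one of them. Removing this incidence from the tree would define a cut which the closed walk crosses exactly once. So the surviving walks go once around a plane tree with $p/2$ edges, and each edge $ij$ carries the variance $(1+o(1))m/(i\vee j)^2$. The resulting Riemann sums converge to limits which depend only on $p$ and $\delta$. These limits vanish for odd $p$ and are at most $C_\delta^{p+1}$.

The variance of $k^{-1}\tr(H/\sqrt q)^p$ is a similar sum over pairs of walks, in which some class meets both walks. The incidence graph is again connected and there is one more factor $k^{-1}$, so the variance is $O(1/k)$. The method of moments completes the proof. $\Box$

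\paragraph{Completing the proof of Theorem \ref{LAW}}
Let $k=o(n^{1/5})$ and fix $\epsilon>0$. The matrix $W-W^{>\epsilon k}$ has rank at most $\epsilon k$. By Lemma \ref{FOUR},
$$\EE\,\cN(\pm W^{>\epsilon k},\epsilon m/k^3)\leq C\epsilon^{-5}k^{11}/n^2=o(k).$$
Since $\epsilon$ is arbitrary, Weyl's inequality and Lemma \ref{MEANSP} give $\cN(A,xm/k^3)/k\to(\kappa/x)^{1/3}$ in probability for every $x>0$. This is the first assertion.

Let $n^{1/5}\ll k\ll n$. Fix a small $\delta$, put $\epsilon=\delta^{1/16}$, and let $F_\delta(x)$ be the mass which the limit in Lemma \ref{BLOCK} gives to $(x,\infty)$. Extend $H$ by zeros. Then $A-H$ is the sum of four matrices, and we count their eigenvalues of modulus above $\epsilon\sqrt q$.
\begin{itemize}
\item For $\EE A$ the count is $O((mk)^{1/6})=o(k)$, by Lemma \ref{MEANSP}.
\item For $W^{>k/\delta}$ its mean is at most $C\delta\epsilon^{-4}k=C\delta^{3/4}k$, by Lemma \ref{FOUR}.
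\item For the diagonal of $W$ on $(\delta k,k/\delta]$ its mean is bounded, since $\sum_{i>\delta k}\EE W_{ii}^2\leq2q/\delta$.
\item The remaining matrix has rank at most $2\delta k$.
\end{itemize}
Thus for $x>4\epsilon$, with probability at least $1-C\delta^{1/4}-o(1)$,
\begin{equation}\label{SAND}
F_\delta(x+4\epsilon)-4\sqrt\delta\leq\cN(A,x\sqrt q)/k\leq F_\delta(x-4\epsilon)+4\sqrt\delta.
\end{equation}
The function $F_\delta$ is the same for all sequences $k(n)$, so we may identify it along a convenient one. By Theorem \ref{PURE}, $\nu((E,\infty))\sim\alpha E^{-2}$. If $k/n\to0$ slowly enough, Lemma \ref{LOCAL} and a diagonal argument therefore give $\cN(A,x\sqrt q)/k\to x^{-2}$ in probability for all $x>0$. By (\ref{SAND}), $F_\delta(x)\to x^{-2}$ as $\delta\to0$. Applying (\ref{SAND}) once more, we get $\cN(A,x\sqrt q)/k\to x^{-2}$ along every sequence with $n^{1/5}\ll k\ll n$. Hence $\lambda_k/\sqrt q\to1$. The same argument applies to $-A$. $\Box$

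\subsection{Proof of Lemma \ref{LOCAL}}
First drop the conditioning in (\ref{SET}), so that all visits of units to vertices are independent. Explore the graph from a uniform vertex, whose load converges in law to $\alpha/U$. At a vertex $i\sim\alpha n/\ell$, the number of visiting units not seen before is asymptotically $\Po(\ell)$. For a unit visiting $i$, the next vertex is any given $j<i$ with probability $1/i$. Independently, the unit visits none of $i+1,\ldots,j$ with probability $(i+1)/(j+1)$. Thus the next load converges to $\ell/U$. The previous load converges to $\ell U$, with no previous vertex when $\ell U<\alpha$. The unit by which we reached $i$ supplies the inherited child.

In finitely many generations the numbers of vertices and units met are tight, and so are the loads. So the probability of meeting a loop, or of meeting a vertex or a unit twice, tends to zero. To restore the conditioning we resample the $O_P(1)$ empty trajectories. They miss the explored vertices with probability tending to one. This proves local convergence to $(T,o)$. In the same way, two independent uniform roots give two independent copies of $(T,o)$.

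Local limits of finite graphs are unimodular. The adjacency operator of a unimodular locally finite graph is a.s. essentially self-adjoint on the finitely supported vectors, see Proposition 2.2 in Bordenave (2017). Realise the local convergence almost surely. The operators then converge on this core, and hence in the strong resolvent sense. So the spectral measures at the two roots converge in law to independent copies of $\mu_o$. Finally, $n^{-1}\sum_k\delta_{\lambda_k}$ is the average of the spectral measures at the $n$ vertices. Its integral against a bounded continuous $f$ therefore has mean tending to $\int f\,d\nu$ and variance tending to zero. $\Box$

\paragraph{References}
\begin{description}
\item {\sc Aizenman, M., Warzel, S.} (2013) Resonant delocalization for random Schr\"odinger operators on tree graphs, {\it J. Eur. Math. Soc.} {\bf 15}, 1167--1222.
\item {\sc Ajanki, O., Erd\H os, L., Kr\"uger, T.} (2019) Quadratic vector equations on complex upper half-plane, {\it Mem. Amer. Math. Soc.} {\bf 261}.
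\item {\sc Aldous, D., Lyons, R.} (2007) Processes on unimodular random networks, {\it Electron. J. Probab.} {\bf 12}, 1454--1508.
\item {\sc Arras, A., Bordenave, C.} (2023) Existence of absolutely continuous spectrum for Galton--Watson random trees, {\it Comm. Math. Phys.} {\bf 403}; arXiv:2105.10177.
\item {\sc Bordenave, C.} (2015) On quantum percolation in finite regular graphs, {\it Ann. Henri Poincar\'e} {\bf 16}; arXiv:1409.2000.
\item {\sc Bordenave, C.} (2017) Spectrum of random graphs, in: {\it Advanced Topics in Random Matrices}, Panoramas et Synth\`eses {\bf 53}, Soc. Math. France.
\item {\sc Bordenave, C., Lelarge, M.} (2010) Resolvent of large random graphs, {\it Random Structures Algorithms} {\bf 37}, 332--352.
\item {\sc Breimesser, S.V., Pearson, D.B.} (2000) Asymptotic value distribution for solutions of the Schr\"odinger equation, {\it Math. Phys. Anal. Geom.} {\bf 3}, 385--403.
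\item {\sc Buc-d'Alch\'e, T., Knowles, A.} (2026) Semilocalization for inhomogeneous random graphs, arXiv:2604.11682.
\item {\sc Chung, F., Lu, L., Vu, V.} (2003) Eigenvalues of random power law graphs, {\it Ann. Comb.} {\bf 7}, 21--33.
\item {\sc Egu\'iluz, V.M., Chialvo, D.R., Cecchi, G.A., Baliki, M., Apkarian, A.V.} (2005) Scale-free brain functional networks, {\it Phys. Rev. Lett.} {\bf 94}, 018102.
\item {\sc Farkas, I.J., Der\'enyi, I., Barab\'asi, A.-L., Vicsek, T.} (2001) Spectra of ``real-world'' graphs: beyond the semicircle law, {\it Phys. Rev. E} {\bf 64}, 026704.
\item {\sc Froese, R., Hasler, D., Spitzer, W.} (2007) Absolutely continuous spectrum for the Anderson model on a tree: a geometric proof of Klein's theorem, {\it Comm. Math. Phys.} {\bf 269}, 239--257.
\item {\sc Keller, M.} (2012) Absolutely continuous spectrum for multi-type Galton Watson trees, {\it Ann. Henri Poincar\'e} {\bf 13}; arXiv:1109.1959.
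\item {\sc Klein, A.} (1998) Extended states in the Anderson model on the Bethe lattice, {\it Adv. Math.} {\bf 133}, 163--184.
\item {\sc Mihail, M., Papadimitriou, C.} (2002) On the eigenvalue power law, in: {\it RANDOM 2002}, Lecture Notes in Computer Science {\bf 2483}, 254--262.
\item {\sc Piekniewski, F., Schreiber, T.} (2008) Spontaneous scale-free structure of spike flow graphs in recurrent neural networks, {\it Neural Networks} {\bf 21}, 1530--1536.
\item {\sc Salez, J.} (2020) Spectral atoms of unimodular random trees, {\it J. Eur. Math. Soc.} {\bf 22}; arXiv:1609.09374.
\item {\sc Schreiber, T.} (2008) Spectra of winner-take-all stochastic neural networks, arXiv:0810.3193.
\item {\it Sharp threshold for the emergence of absolutely continuous spectrum in Galton--Watson trees} (2026), preprint, arXiv:2612.26946.
\end{description}

\end{document}
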